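# Store-and-Forward Flows Over Time and Acyclic Job Shops: Tight Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multicommodity flow over time, the front of a commodity may leave a node long before its end has arrived. We study flows in which every commodity follows one simple path and must arrive completely at each node before it moves on. For prescribed paths this is an acyclic job shop problem, and the congestion $C$ and the dilation $D$ are lower bounds on the time horizon.

We determine the worst case up to constant factors. If transmissions may be interrupted, time $C+O(\sqrt{CD}+D)$ always suffices. In particular, every acyclic job shop has a preemptive schedule of length $O(C+D)$, which removes the doubly logarithmic factor from the bound of Feige and Scheideler. Without interruptions, time $O((C+D)\log 2\mu)$ suffices for paths with at most $\mu$ arcs, and there are prescribed paths for which this is best possible. The upper bounds use the recently proved Komlós conjecture. They give polynomial-time approximation algorithms in the real-RAM model, also when the paths have to be chosen.

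**Keywords:** flow over time, store-and-forward routing, job shop scheduling, discrepancy, approximation algorithm

## 1 Introduction

Flows over time treat traffic as a fluid. Many networks, however, handle traffic in units of very different sizes that are passed on only as a whole. A message is verified before it is relayed, and a production lot is finished at one station before it goes to the next. We ask how much time this rule costs.

**The Model.** We are given a network with capacities and transit times on the arcs, and commodities with one source, one sink, and a demand each. In a *store-and-forward flow*, each commodity uses one simple path, and it may enter an arc only after all of it has left the previous arc. Commodities that compete for an arc may interrupt each other. If every transmission runs at full capacity from start to finish, the flow is *uninterrupted*.

Once the paths are fixed, commodities are jobs and arcs are machines. The resulting job shop is called *acyclic* because no job visits a machine twice; the network itself may have cycles. Its *congestion* $C$ is the largest total work on a machine. Its *dilation* $D$ is the longest time a job needs when it is alone. Section 2 has the formal definitions.

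**Results from the Literature.** Hall, Hippler, and Skutella [10] prove that fractional multicommodity flows over time are NP-hard, both when storage at intermediate nodes is allowed and when it is forbidden. With storage there is an FPTAS for the quickest flow [6], and forbidding storage costs a factor of 2 in the worst case [7]. We consider a third regime, in which storage is compulsory.

If all operations have unit length, Leighton, Maggs, and Rao [15] show that time $O(C+D)$ suffices. Srinivasan and Teo [20] add the choice of paths, and Koch, Peis, Skutella, and Wiese [14] study this choice for messages consisting of many packets.

Feige and Scheideler [5] treat acyclic job shops with arbitrary integral lengths. With preemption they obtain schedules of length $O(C+D\log\log p_{\max})$, where $p_{\max}$ is the largest length. This leaves open whether $O(C+D)$ is possible; see also [17]. Without preemption they prove an upper bound of $O(L\log L\log\log L)$ and a lower bound of $\Omega(L\log L/\log\log L)$, where $L=C+D$. Algorithmic versions are studied in [4]. Mastrolilli and Svensson [16] extend the lower bound to flow shops and prove hardness of approximation. For preemptive job shops with $m$ machines and repeated visits, Bansal, Kimbrel, and Sviridenko [2] give an $O(\log m/\log\log m)$-approximation.

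**Contribution of this Paper.** We close both gaps left in [5]; see Table 1.

**Table 1.** Worst-case length of an optimal schedule for an acyclic job shop with integral lengths and $L=C+D$.

| | lower bound | upper bound [5] | this paper |
|---|---|---|---|
| preemptive | $\Omega(L)$ | $O(L\log\log L)$ | $\Theta(L)$ |
| non-preemptive | $\Omega(L\log L/\log\log L)$ [5] | $O(L\log L\log\log L)$ | $\Theta(L\log L)$ |

In Section 3 we give every operation a time window such that no machine is overloaded in any interval. As in [15] and in Rothvoß' proof [17], we start from a hierarchy of random delays and fix them level by level. We fix each level with the vector balancing theorem of Guo, Fang, and Lu [8], which settles the Komlós conjecture. The main point is to balance each size class of operations separately, with tolerances that make the errors decay geometrically over both levels and size classes. Vector balancing has a long history in scheduling [3, 18], and measuring interval discrepancy by Haar functions is also a known device [1].

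Section 4 turns the windows into schedules. To our knowledge, this gives the first constant-factor approximation for the makespan of preemptive acyclic job shops, and hence of preemptive flow shops with arbitrarily many machines. It also answers the opening question. A fluid flow along prescribed paths needs time at least $C$, so compulsory storage costs only a factor $1+O(\sqrt{D/C})$ whenever $D\le C$.

Section 5 proves the logarithmic lower bound. The idea of letting jobs with different frequencies obstruct each other comes from [5, 16]. We add very short operations arranged along the lines of an affine plane. With them, frequencies that differ only by a factor of 2 already obstruct each other.

We do not settle job shops with an unbounded number of visits to one machine, and our lower bound instances are not flow shops. The constants in the upper bounds are large.

## 2 Preliminaries

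Let $G=(V,E)$ be a directed graph with capacities $u_e>0$ and transit times $\tau_e\ge0$. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, and a demand $d_i>0$.

**Store-and-Forward Flows.** Let $f_{e,i}(\theta)\ge0$ be the rate at which commodity $i$ enters arc $e$ at time $\theta$, subject to $\sum_i f_{e,i}(\theta)\le u_e$. We call $f$ a *store-and-forward flow with time horizon $T$* if every commodity $i$ uses a single simple $s_i$-$t_i$-path $e_1,\dots,e_h$, and all its $d_i$ units enter $e_j$ during an interval $[a_j,b_j]$, where

$$a_1\ge0,\qquad a_{j+1}\ge b_j+\tau_{e_j},\qquad b_h+\tau_{e_h}\le T .$$

The flow is *uninterrupted* if the intervals can be chosen with $b_j-a_j=d_i/u_{e_j}$ throughout.

**Acyclic Job Shops.** There are $k$ jobs, each a sequence of at most $\mu$ operations on pairwise distinct machines. Operation $o$ has a length $p_o>0$ and a delay $\tau_o\ge0$. After $o$ is finished, time $\tau_o$ must pass before the job continues or counts as complete. The classical problem has $\tau_o=0$. A machine works on at most one operation at a time, and in a *preemptive* schedule it may interrupt an operation and resume it later. We put

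$$C:=\max_{\text{machines }e}\ \sum_{o\text{ on }e}p_o,\qquad D:=\max_{\text{jobs }i}\ \sum_{o\in i}(p_o+\tau_o).$$

Prescribed paths define an acyclic job shop in which commodity $i$ has length $d_i/u_e$ and delay $\tau_e$ on arc $e$. A preemptive schedule gives a store-and-forward flow by sending at rate $u_e$ while an operation is processed. Non-preemptive schedules correspond to uninterrupted flows. Every schedule, and every store-and-forward flow along these paths, needs time at least $\max\{C,D\}$.

**Problem Definition.** The *quickest store-and-forward flow problem* asks for paths and a store-and-forward flow with minimum time horizon. Its *uninterrupted* variant allows only uninterrupted flows.

**Known Tools.** We use the following three results.

*Fact 1 (Guo, Fang, and Lu [8]; see also [12]).* There is an absolute constant $\kappa\ge1$ such that any vectors $v_1,\dots,v_n\in\mathbb R^N$ with $\|v_j\|_2\le1$ admit signs $\sigma_j\in\{-1,1\}$ with $\|\sum_j\sigma_jv_j\|_\infty\le\kappa$. For a suitable $\kappa$, the signs can be computed in deterministic polynomial time in the unit-cost real-RAM model [9].

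All running times below refer to this model.

*Fact 2 (Horn [11]).* Suppose every operation on a machine has a time window, and for every interval $I$ the operations whose windows lie in $I$ have total length at most $|I|$. Then the preemptive earliest-deadline-first rule processes every operation within its window.

*Fact 3 (Karp et al. [13]).* Let $\Delta>0$, and let $A$ be a real matrix in which the positive entries of each column sum to at most $\Delta$ and the negative entries to at least $-\Delta$. Any vector $y$ can be rounded, each entry up or down, to an integral vector $\hat y$ such that every entry of $A\hat y-Ay$ is less than $\Delta$. This takes polynomial time.

**Haar Functions.** A *power of two* is a number $2^s$ with $s\in\mathbb Z$. A *dyadic interval* is an interval $J=[am,(a+1)m)$ with $a\in\mathbb Z$ and $m$ a power of two. The function $h_J$ is $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. We often use that $\sum_{s\ge0}2^{-s/5}<8$.

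**Lemma 1.**

(a) *If $\pi$ is the uniform distribution on an interval whose length $\ell$ is a power of two, then*

$$\sum_{J\text{ dyadic}}|J|^{-8/5}\Big(\int h_J\,d\pi\Big)^2\le10\,\ell^{-8/5}.$$

(b) *Let $w\le M$ be powers of two, and let $\nu$ be a finite signed measure on $[0,M)$ of total mass zero. Suppose $|\int h_J\,d\nu|\le\gamma|J|^{4/5}$ for all dyadic $J\subseteq[0,M)$ with $|J|\ge2w$. Then $|\nu(I)|\le22\gamma|I|^{4/5}$ for every interval $I=[a,b)$ whose endpoints are multiples of $w$.*

*Proof.* For any interval $I$, the integral $\int_Ih_J(\theta)\,d\theta$ vanishes unless $J$ has an endpoint of $I$ in its interior. So it is nonzero for at most two dyadic intervals of each length $m$, and its absolute value is at most $\min\{|I|,m\}$.

Hence the sum in (a) is at most

$$2\sum_m m^{-8/5}\min\{1,m/\ell\}^2=2\ell^{-8/5}\Big(\sum_{s\ge0}2^{-8s/5}+\sum_{s\ge1}2^{-2s/5}\Big)\le10\,\ell^{-8/5}.$$

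For (b) we may assume $I\subseteq[0,M)$. The indicator of $I$ is constant on dyadic intervals of length $w$. On $[0,M)$ it therefore equals a constant plus $\sum_{|J|\ge2w}c_Jh_J$, where $c_J=|J|^{-1}\int_Ih_J(\theta)\,d\theta$. The constant integrates to zero against $\nu$, so

$$|\nu(I)|\le2\gamma\sum_m m^{4/5}\min\{1,|I|/m\}\le2\gamma|I|^{4/5}\Big(\sum_{s\ge0}2^{-4s/5}+\sum_{s\ge0}2^{-s/5}\Big)\le22\gamma|I|^{4/5}.\qquad\square$$

## 3 Time Windows from Vector Balancing

In this section every operation receives a window of prescribed length. The windows of one job follow each other. Windows on one machine may overlap heavily, as long as the condition of Fact 2 holds. Put $c:=6400\kappa$.

**Lemma 2.** *Consider an acyclic job shop with congestion $C$. Let $H$ be a power of two and $\rho>0$. Suppose every operation $o$ has a width $w_o$ that is a power of two with $p_o\le\rho w_o$, and put*

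$$T_0:=H+\max_i\sum_{o\in i}(12w_o+\tau_o).$$

*Then there are windows $W_o=[\theta_o,\theta_o+4w_o)$ with the following properties.*

(i) *Every operation satisfies $\theta_o\ge0$ and $\theta_o+4w_o+\tau_o\le T_0$. If $o'$ follows $o$ in a job, then $\theta_{o'}\ge\theta_o+4w_o+\tau_o$.*

(ii) *For every machine $e$ and every interval $I$,*

$$\sum_{o\text{ on }e:\ W_o\subseteq I}p_o\ \le\ \Big(\frac CH+c\rho\Big)|I| .$$

*The windows can be computed in time polynomial in the number of operations and in $T_0/\min_ow_o$.*

*Proof.* We define random windows that always satisfy (i), and then fix the random choices so that (ii) holds.

**Random Windows.** Let $\ell_0:=\min\{H,\min_ow_o\}$. A *level* is a power of two $\ell$ with $\ell_0\le\ell<H$. The *weight* of operation $o$ at level $\ell$ is

$$\lambda_o(\ell):=(w_o/\ell)^{6/5}\ \text{ if } w_o\le\ell,\qquad\lambda_o(\ell):=0\ \text{ otherwise.}$$

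Write $o'\prec o$ if $o'$ comes before $o$ in the same job, and put $n_o(\ell):=\lfloor\sum_{o'\prec o}\lambda_{o'}(\ell)\rfloor$. The operations of one job with the same value $n_o(\ell)$ form a *block* of level $\ell$. Without its last operation, a block has weight less than 1. No single weight exceeds 1, so every block $B$ satisfies

$$\sum_{o\in B}\lambda_o(\ell)\le2. \tag{1}$$

Each block gets an independent fair bit, and $\xi_o(\ell)\in\{0,1\}$ denotes the bit of the level-$\ell$ block containing $o$. Let $U$ be uniform on $[0,\ell_0)$ and independent of the bits. Define

$$\theta_o:=U+\sum_{o'\prec o}(4w_{o'}+\tau_{o'})+\sum_\ell\ell\,\big(n_o(\ell)+\xi_o(\ell)\big). \tag{2}$$

Along a job, $\xi_o(\ell)$ changes only where $n_o(\ell)$ increases. Hence $n_o(\ell)+\xi_o(\ell)$ never decreases, which gives the precedence condition in (i). Moreover, $U+\sum_\ell\ell\,\xi_o(\ell)<H$, and every operation $o'$ satisfies

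$$\sum_\ell\ell\,\lambda_{o'}(\ell)\le w_{o'}\sum_{s\ge0}2^{-s/5}\le8w_{o'} .$$

Thus $\theta_o+4w_o+\tau_o\le T_0$, and (i) holds for every outcome.

**Fixing the Bits.** We fix the bits level by level, starting with the largest, and finally set $U=0$. For a power of two $\ell\in[\ell_0,H]$, let $\pi_o^\ell$ be the distribution of $\theta_o$ once all bits of level at least $\ell$ are fixed. By (2), it is uniform on an interval of length $\ell$, and this interval contains the final value of $\theta_o$. The initial distribution is $\pi_o^H$.

Let $M$ be the least power of two with $M\ge T_0$. Let $O(e,w)$ be the set of operations of width $w$ on machine $e$.

*Claim.* The bits of level $\ell$ can be fixed such that, for every machine $e$, every width $w\le\ell$, and every dyadic $J\subseteq[0,M)$ with $|J|\ge2w$,

$$\Big|\sum_{o\in O(e,w)}p_o\int h_J\,d\big(\pi_o^\ell-\pi_o^{2\ell}\big)\Big|\ \le\ 4.5\,\kappa\rho\,\Big(\frac w\ell\Big)^{1/5}w^{1/5}|J|^{4/5}. \tag{3}$$

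The two values of $\xi_o(\ell)$ give two candidates $\pi_{o,0}$ and $\pi_{o,1}$ for $\pi_o^\ell$, and their average is $\pi_o^{2\ell}$. Therefore

$$\pi_o^\ell-\pi_o^{2\ell}=\sigma_B\cdot\tfrac12(\pi_{o,1}-\pi_{o,0}),$$

where the sign $\sigma_B$ encodes the bit of the block $B$ containing $o$.

For each block $B$ of level $\ell$, we define a vector $v_B$ indexed by the triples $(e,w,J)$ in the claim. If $B$ contains an operation $o\in O(e,w)$, the entry is

$$v_B(e,w,J):=\frac{p_o}{\rho w}\Big(\frac\ell w\Big)^{1/5}\Big(\frac w{|J|}\Big)^{4/5}\cdot\frac12\int h_J\,d(\pi_{o,1}-\pi_{o,0}).$$

Otherwise the entry is zero. Since the job shop is acyclic, different operations of $B$ occupy different coordinates.

We have $p_o\le\rho w_o$, and $((x-y)/2)^2\le(x^2+y^2)/2$ for all real $x,y$. By Lemma 1(a), an operation $o\in B$ with $w_o\le\ell$ therefore contributes at most

$$\Big(\frac\ell{w_o}\Big)^{2/5}w_o^{8/5}\cdot10\,\ell^{-8/5}=10\,\lambda_o(\ell)$$

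to $\|v_B\|_2^2$. Wider operations contribute nothing. Now (1) gives $\|v_B\|_2\le\sqrt{20}<4.5$, and Fact 1 yields signs with $\|\sum_B\sigma_Bv_B\|_\infty\le4.5\kappa$. Written out coordinate by coordinate, this is (3). The claim is proved.

**Summing over Levels.** Fix a machine $e$ and a width $w$, and put $\bar w:=\min\{w,H\}$. The signed measure

$$\nu:=\sum_{o\in O(e,w)}p_o\big(\pi_o^{\bar w}-\pi_o^H\big)$$

has total mass zero. Adding (3) over all levels $\ell\ge w$ shows that it satisfies the hypothesis of Lemma 1(b) with $\gamma=36\kappa\rho w^{1/5}$. Hence every half-open interval $I'$ whose endpoints are multiples of $w$ satisfies

$$|\nu(I')|\le800\,\kappa\rho\,w^{1/5}|I'|^{4/5}. \tag{4}$$

**Summing over Widths.** Let $I$ have endpoints $a<b$. Only widths $w\le|I|/4$ contribute to (ii). Suppose $o\in O(e,w)$ and $W_o\subseteq I$. Then $\theta_o\in[a,b-4w]$, so $\pi_o^{\bar w}$ is supported in $[a-w,b-3w]$. Rounding these endpoints outward to multiples of $w$ gives an interval $I'$ with $|I'|\le|I|$ and $\pi_o^{\bar w}(I')=1$ for all such $o$.

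Each $\pi_o^H$ has density at most $1/H$. Together with (4), this gives

$$\sum_{o\in O(e,w):\,W_o\subseteq I}p_o\ \le\sum_{o\in O(e,w)}p_o\,\pi_o^{\bar w}(I')\ \le\ \frac{|I|}H\sum_{o\in O(e,w)}p_o+800\,\kappa\rho\,w^{1/5}|I|^{4/5}.$$

Now sum over the widths $w\le|I|/4$. The first terms add up to at most $C|I|/H$. The second terms form a geometric series with sum at most $6400\kappa\rho|I|$. This proves (ii).

**Running Time.** The numbers of levels, blocks, and coordinates are polynomial in the stated quantities, and Fact 1 is used once per level. $\square$

## 4 Upper Bounds and Algorithms

We first treat prescribed paths, in the generality of acyclic job shops. Section 4.3 adds the choice of paths.

### 4.1 Schedules with Interruptions

**Theorem 1.** *Every acyclic job shop has a preemptive schedule of length $C+O(\sqrt{CD}+D)$, and thus of length $O(C+D)$. The schedule can be computed in polynomial time. The same holds for store-and-forward flows along prescribed paths.*

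*Proof.* Put

$$\varepsilon:=\min\{1/2,\sqrt{D/C}\},\qquad\rho:=\varepsilon/c,\qquad H:=C/(1-\varepsilon).$$

Choose the unit of time such that $H=1$. Let $w_o$ be the least power of two that is at least $\max\{p_o,D/\mu\}/\rho$. The widths of one job sum to at most $4D/\rho$. Lemma 2 therefore gives windows with

$$T_0\le(1+2\varepsilon)C+49cD/\varepsilon=C+O(\sqrt{CD}+D).$$

Since $C/H+c\rho=1$, Fact 2 applies to every machine. Each operation is thus processed within its window, and property (i) shows that the machine schedules fit together.

Finally, $C\le kD$ and $\min_ow_o\ge D/(\mu\rho)$ imply $T_0/\min_ow_o=O(k\mu)$. So the running time is polynomial. $\square$

Acyclicity was used only to bound $\|v_B\|_2$. If a job may visit a machine up to $b$ times, each entry of $v_B$ becomes a sum of at most $b$ terms. By the Cauchy–Schwarz inequality, the norm bound grows by a factor of $\sqrt b$. The proof with $\varepsilon=1/2$ then gives a preemptive schedule of length $O(C+\sqrt b\,D)$.

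### 4.2 Schedules without Interruptions

To avoid interruptions, we reserve separate periods for the different widths. This way of removing preemption goes back to Shmoys, Stein, and Wein [19].

**Theorem 2.** *Every acyclic job shop has a non-preemptive schedule of length $O((C+D)\log2\mu)$, and the schedule can be computed in polynomial time. The same holds for uninterrupted flows along prescribed paths.*

*Proof.* Take the windows from the proof of Theorem 1. They satisfy $T_0=O(C+D)$. All widths lie between $D/(\mu\rho)$ and $2D/\rho$, so at most $\log_2\mu+2$ different widths occur.

For each operation $o$, choose a dyadic interval $J_o\subseteq W_o$ of length $2w_o$. If $J_o=J$, then $W_o$ lies in the interval of length $3|J|$ with the same center as $J$. By (ii), the operations with $J_o=J$ have total length at most $3|J|$ on each machine. They belong to different jobs, because the windows of one job are disjoint. So they can all be processed without interruption in a *phase* of length $3|J|$.

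Sort the distinct intervals $J_o$ by their left endpoints, breaking ties arbitrarily. Start the phase of $J$ at time

$$\min J+\sum_{J'\text{ before }J}3|J'| .$$

The phases are then disjoint. If $o'$ follows $o$ in a job, then $\min J_{o'}>\min J_o+\tau_o$ by (i). Hence the phase of $o'$ starts at least $\tau_o$ after the phase of $o$ ends, and the schedule is feasible.

The distinct intervals of one length are disjoint subsets of $[0,T_0]$, and $\min J_o+\tau_o\le T_0$ for every $o$. Therefore all jobs are complete by time $T_0+3T_0(\log_2\mu+2)$. $\square$

### 4.3 Choosing the Paths

Paths with small congestion and dilation can be found by the method of Srinivasan and Teo [20]; see also [14]. We include the short argument.

**Theorem 3.** *The quickest store-and-forward flow problem has a polynomial-time constant-factor approximation algorithm. Its uninterrupted variant has a polynomial-time $O(\log|V|)$-approximation algorithm.*

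*Proof.* Minimize $T$ over static $s_i$-$t_i$-flows $x_i$ of value 1, subject to

$$\sum_e\Big(\tau_e+\frac{d_i}{u_e}\Big)x_{e,i}\le T\ \text{ for all }i,\qquad\sum_i\frac{d_i}{u_e}\,x_{e,i}\le T\ \text{ for all }e .$$

The optimum $T$ of this linear program is a lower bound for both problems.

Decompose each $x_i$ into simple paths and cycles. Discard the cycles and all paths $P$ with $\sum_{e\in P}(\tau_e+d_i/u_e)>2T$. By Markov's inequality, at least half of the flow remains. Rescaling gives path weights $y_{i,P}$ that sum to 1 for each commodity and put load at most $2T$ on every arc.

Form a matrix with one column for each remaining pair $(i,P)$. The column has entry $d_i/u_e$ in the row of each arc $e\in P$, and entry $-2T$ in a row for commodity $i$. Apply Fact 3 with $\Delta=2T$. The commodity rows ensure that each commodity receives at least one path, and we keep exactly one. The arc rows give $C\le4T$, and $D\le2T$ holds by construction. Theorems 1 and 2, with $\mu<|V|$, finish the proof. $\square$

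## 5 A Matching Lower Bound without Interruptions

We now show that the logarithm in Theorem 2 is necessary.

**Theorem 4.** *There are acyclic job shops with arbitrarily large $\mu$ and without delays for which every non-preemptive schedule has length $\Omega((C+D)\log\mu)$. They can be chosen to arise from commodities on prescribed paths. Alternatively, they can be chosen with integral lengths such that the bound is $\Omega((C+D)\log(C+D))$.*

**The Construction.** Let $r\ge2$ be an integer. Put $\Lambda:=2^r$ and $N_i:=2^{r-i}$, and choose a prime $q$ with $8r\Lambda\le q\le16r\Lambda$. There are $r$ *classes*. Each class has $q^2$ machines and $q^2$ jobs, both indexed by the points of $\mathbb F_q^2$.

Job $(a,b)$ of class $i\in\{1,\dots,r\}$ consists of *steps* $s=1,\dots,N_i$. Step $s$ has two parts:

1. one *long* operation of length $2^i$ on machine $(a,b+s)$ of class $i$;
2. then, for every class $j>i$, one *short* operation on each of the $q$ machines of class $j$ on the line $y=ax+b+s$.

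The short operations may have any positive lengths of at most $1/(rq)$.

The lines used by one job are parallel and distinct, since $N_i<q$. Its long operations also use distinct machines, so the job shop is acyclic.

On every job and on every machine, the long operations have total length $\Lambda$. A job has at most $rq\Lambda$ short operations, and a machine has at most $\sum_iqN_i\le q\Lambda$. Hence

$$C,D\le2\Lambda\qquad\text{and}\qquad2^{r-1}\le\mu\le rq\Lambda=2^{O(r)} . \tag{5}$$

In what follows, a *line* is one of the $q^2$ sets $\{(x,y):y=ax+b\}$. Every line is associated with exactly $N_i$ steps of jobs of class $i$.

**Lemma 3.** *If $A\subseteq\mathbb F_q^2$ and $|A|\ge q^2/(8r)$, then at most $8rq$ lines miss $A$.*

*Proof.* Let $X$ be the number of points of $A$ on a uniformly random line. One point lies on the line with probability $1/q$, and two distinct points do so with probability at most $1/q^2$. Thus $\operatorname{Var}X\le\mathbb EX=|A|/q$. Chebyshev's inequality gives $\Pr[X=0]\le q/|A|\le8r/q$. $\square$

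The lemma implies that a small fraction of occupied machines in one class stops most jobs of all lower classes. The next proof counts the time lost in this way.

**Lemma 4.** *Every non-preemptive schedule of this job shop has length $T\ge3r\Lambda/32$.*

*Proof.* We may assume $T\le r\Lambda$. An *$i$-cell* is a dyadic interval of length $2^{i-1}$ in $[0,T]$. Every long operation of class $i$ runs throughout at least one $i$-cell. Choose one such cell and call it the *cell of the operation*.

An $i$-cell is *busy* if at least $q^2/(8r)$ long operations of class $i$ run throughout it. There are at most $T/2^{i-1}\le2rN_i$ cells of class $i$. So at most $q^2N_i/4$ of the $q^2N_i$ long operations of class $i$ have a cell that is not busy.

A busy cell is *maximal* if it lies in no larger busy cell. Let $M_j$ be the number of maximal $j$-cells. Maximal cells are pairwise disjoint, so

$$\sum_{j=1}^rM_j\,2^{j-1}\le T . \tag{6}$$

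*Claim.* For $j\ge i$, a busy $j$-cell $Z$ contains the cells of at most $2q^2$ long operations of class $i$.

If $j=i$, each job contributes at most one operation. Let $j>i$, and let $A$ be the set of class-$j$ machines that run a long operation throughout $Z$. Then $|A|\ge q^2/(8r)$.

Consider the steps of one class-$i$ job whose long operations have their cells in $Z$. For each of these steps except the last, the short operations are processed between two cells inside $Z$, and hence during $Z$. The line of such a step must therefore miss $A$. By Lemma 3, there are at most $8rqN_i\le q^2$ such steps over all jobs of class $i$. Adding one last step for each of the $q^2$ jobs proves the claim.

Every busy $i$-cell lies in a maximal $j$-cell for some $j\ge i$. The claim therefore gives

$$\tfrac34\,q^2N_i\le2q^2\sum_{j\ge i}M_j\qquad\text{for }i=1,\dots,r .$$

Multiply by $2^i/(2q^2)$ and sum over $i$. With (6) we obtain

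$$\tfrac38\,r\Lambda\ \le\ \sum_{j=1}^rM_j\sum_{i\le j}2^i\ \le\ \sum_{j=1}^rM_j\,2^{j+1}\ \le\ 4T .\qquad\square$$

*Proof of Theorem 4.* By (5) and Lemma 4, every non-preemptive schedule has length at least $\frac3{128}r(C+D)$, and $r=\Theta(\log\mu)$.

For integral lengths, give every short operation length $1/(rq)$ and multiply all lengths by $rq$. Then $C+D\le4rq\Lambda=2^{O(r)}$, so $r=\Omega(\log(C+D))$.

For commodities on prescribed paths, put $Q:=rq\Lambda$. Represent the machines by node-disjoint arcs, with capacity $Q^j$ in class $j$. Represent each job of class $i$ by a commodity of demand $2^iQ^i$. Long operations then have length $2^i$, and short operations have length at most $\Lambda/Q=1/(rq)$.

Join consecutive machine arcs of each job by connecting arcs. Choose their capacities so large that all transmissions on connecting arcs take total time at most $\Lambda$. All transit times are zero. The resulting paths are simple, $\mu$ at most doubles, and $C,D\le3\Lambda$. An uninterrupted flow along these paths induces a non-preemptive schedule of the job shop, so Lemma 4 applies. $\square$

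## References

1. N. Bansal, H. Jiang, S. Singla, and M. Sinha. Online vector balancing and geometric discrepancy. In *Proceedings of STOC*, 2020.
2. N. Bansal, T. Kimbrel, and M. Sviridenko. Job shop scheduling with unit processing times. *Mathematics of Operations Research*, 31:381–389, 2006.
3. N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *Proceedings of STOC*, 2022.
4. A. Czumaj and C. Scheideler. A new algorithmic approach to the general Lovász local lemma with applications to scheduling and satisfiability problems. In *Proceedings of STOC*, 2000.
5. U. Feige and C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica*, 22:361–399, 2002.
6. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.
7. M. Groß and M. Skutella. A tight bound on the speed-up through storage for quickest multi-commodity flows. arXiv:1406.4799, 2014.
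8. S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
9. S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
10. A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: Efficient algorithms and complexity. *Theoretical Computer Science*, 379:387–404, 2007.
11. W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21:177–185, 1974.
12. S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.
13. R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.
14. R. Koch, B. Peis, M. Skutella, and A. Wiese. Real-time message routing and scheduling. In *Proceedings of APPROX-RANDOM*, pages 217–230, 2009.
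15. F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14:167–186, 1994.
16. M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM*, 58(5):20, 2011.
17. T. Rothvoß. A simpler proof for O(congestion + dilation) packet routing. arXiv:1206.3718, 2012.
18. S. V. Sevast'janov. On some geometric methods in scheduling theory: A survey. *Discrete Applied Mathematics*, 55:59–82, 1994.
19. D. B. Shmoys, C. Stein, and J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM Journal on Computing*, 23:617–632, 1994.
20. A. Srinivasan and C.-P. Teo. A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria. *SIAM Journal on Computing*, 30:2051–2068, 2001.
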